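\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{deff}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Convergence Proof for Distributed Resource Allocation
in Decode-and-Forward Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the distributed algorithm of Sun, Mao,
Zhong, Xiao, Zhou, and Shroff finds an optimal power and channel allocation in
decode-and-forward (DF) relay networks. The algorithm performs proximal
primal-dual power updates and reallocates the channels once every $K$
iterations. Its original analysis rests on a long case study of the DF rate, and
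treats the $K$ power updates as if they had converged. We replace the case study
by a sum of three standard proximal inequalities, and handle finite $K$ with
Hoffman's error bound. The proof applies to all positive proximal weights, to
dual step-sizes below twice the original bound, and to every $K$ above a finite
threshold that does not depend on the initial point. Under these conditions, the
powers and dual variables converge geometrically, and every limit point of the
allocation is optimal. The channel shares converge as well, except possibly at
control nodes that carry no traffic in the limit, where any feasible shares are
optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a decode-and-forward (DF) relay network, many data streams compete for source
power, relay power, and channel resources. Maximizing the total throughput is a
convex problem. However, the rate of a DF link is the minimum of two logarithmic
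terms, and is neither differentiable nor strictly concave in the powers. Plain
dual decomposition may therefore leave the powers oscillating.

Sun \emph{et al.} \cite{Sun12} proposed a distributed remedy, based on an
algorithm of Lin and Shroff for multi-path routing \cite{Lin06}. The powers and
dual variables are updated by proximal steps, and the channel shares are
re-optimized once every $K$ iterations. The main theorem of \cite{Sun12} asserts
convergence to an optimal solution if the proximal weights are small, the dual
step-sizes obey an explicit bound, and $K$ is large enough.

The proof in \cite{Sun12} has two parts. For fixed channel shares, it follows
\cite[Proposition 4]{Lin06}, which needs an inequality between subgradients at
three points. For the DF rate, this inequality is obtained from three nested
levels of cases, and the smallness of the proximal weights is used there. Zhang
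\emph{et al.} \cite{Zhang13} later proved a sharper inequality for sums of
concave functions of one linear form each, a class that does not contain the DF
rate. The second part appeals to a theorem on block coordinate methods
\cite[Proposition 2.7.1]{Bertsekas99}. That theorem concerns a differentiable
objective with exact and unique block maximizers, and it gives a conclusion about
limit points. Exact maximization corresponds to $K=\infty$; finite $K$ is
supported in \cite{Sun12} by simulation.

In this paper, we prove the theorem without distinguishing any cases of the DF
rate. Apart from Lagrange duality, the only result we quote is Hoffman's bound for
linear inequalities \cite{Hoffman52}. Our contributions are the following.
\begin{itemize}
\item We show that the subgradient inequality is not needed. Adding the optimality
conditions of the three updates in one iteration gives the required descent
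property. It holds for all positive proximal weights and for dual step-sizes
below twice the bound of \cite{Sun12}.
\item We show that, under the same conditions, a finite period $K$ suffices. For
fixed channel shares, the stationary points are described by linear inequalities
whose coefficient matrix does not depend on the shares. The power updates thus
contract at a uniform rate. For large $K$, the powers then converge geometrically
to an optimum. So do the dual variables, and the shares converge at every control
node that carries traffic in the limit.
\end{itemize}

The tools come from the optimization literature. The power updates follow the
predictor-corrector pattern of Chen and Teboulle \cite{Chen94}, with the primal
and dual roles exchanged; see also \cite{Tseng97}. For fixed shares and scalar
step-sizes, they are a special case of the algorithm of Chen and Loris
\cite{Chen18}. The computation behind our Lemma~\ref{lem:step}(a) is the one used
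for such methods, and we claim no novelty for it. The use of Hoffman's bound for
a strongly concave function of linear forms is due to Luo and Tseng
\cite{Luo92,Luo93}, and Lemma~\ref{lem:channel} follows their pattern of a
sufficient increase together with an estimate of the remaining gap. What we add
is an error bound that is uniform in the channel shares, and its use to control
the periodic channel updates.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:alg} states the
algorithm and derives the convergence theorem from three lemmas, which are proved
in the Appendix. Section~\ref{sec:disc} comments on the statement, and
Section~\ref{sec:concl} concludes.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of \cite{Sun12} with one index $i$ for all links. A direct
transmission (DT) link has a source power $P_i^s$. A DF link has a source power
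$P_i^s$ and a relay power $P_i^r$. The vector $P$ collects these powers, and
$\theta_i$ is the channel share of link $i$. Given nonnegative channel gains $g$,
let
\begin{align*}
\text{DT:}\quad & u_i(P)=g_i^{s,d}P_i^s, &
\phi_i(s)&=\log_2(1+s),\\
\text{DF:}\quad & u_i(P)=2\min\{g_i^{s,r}P_i^s,\;
g_i^{s,d}P_i^s+g_i^{r,d}P_i^r\}, &
\phi_i(s)&=\tfrac12\log_2(1+s).
\end{align*}
The total throughput is
\[
R(P,\theta)=r(u(P),\theta),\qquad\text{where}\quad
r(v,\theta)=\sum_i\theta_i\,\phi_i(v_i/\theta_i).
\]

The power constraints define the set $\cP=\{P\ge0: EP\le b\}$. Here $b>0$ lists
the power budgets of the source and relay nodes, and the 0--1 matrix $E$ assigns
each power variable to its node. Each column of $E$ contains exactly one $1$. The
largest row sum of $E$ is denoted by $S$, as in \cite{Sun12}. Each link belongs to
one control node $t$. The set $\cW$ consists of all $\theta$ such that
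$\theta_i\ge\theta_{\min}>0$ for every link, and the shares of each control node
$t$ add up to at most $\beta_t$. We assume that $\cW$ is nonempty. The resource
allocation problem is
\[
(\mathrm{P})\qquad R^*=\max_{P\in\cP,\ \theta\in\cW}R(P,\theta).
\]
Relay selection is read off from the solution, by dropping the links with
$\theta_i=\theta_{\min}$.

Below, $|\cdot|$ is the Euclidean norm, and inequalities and quotients of vectors
are componentwise. The letter $C$ denotes a constant that may grow from one
occurrence to the next. It depends only on the data of $(\mathrm{P})$ and on the
proximal weights and step-sizes, and never on $\theta$, $K$, or the initial
point.

We need three elementary properties of the rate. First, each $u_i$ is a minimum
of linear forms. Hence $u$ is Lipschitz, concave, and superadditive, and the
orthant is a finite union of polyhedral cones on each of which $u$ is linear.

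Second, $\nabla r$ is a Lipschitz function of the signal-to-noise ratios
$s=v/\theta$ alone:
\[
\partial r/\partial v_i=\phi_i'(s_i)>0,\qquad
\partial r/\partial\theta_i=\phi_i(s_i)-s_i\phi_i'(s_i).
\]
For points $p=(v,\theta)$ and $p'=(v',\theta')$ with ratios $s$ and $s'$,
substitution gives
\[
r(p)+\nabla r(p)^T(p'-p)-r(p')
=\sum_i\theta_i'\big[\phi_i(s_i)+\phi_i'(s_i)(s_i'-s_i)-\phi_i(s_i')\big].
\]
Thus $r$ is concave, and so is $R$. If $\theta,\theta'\in\cW$ and $v,v'\ge0$ range
over a fixed bounded set, then also
\begin{equation}\label{eq:curv}
r(p)+\nabla r(p)^T(p'-p)-r(p')\ \ge\ |s-s'|^2/C .
\end{equation}

Third, let $f$ be smooth, and let $(P,\theta)$ maximize $R(P,\theta)+f(P)$ over a
convex subset of $\{P\ge0\}\times\cW$. Then every $(P',\theta')$ in that subset
satisfies
\begin{equation}\label{eq:foc}
\nabla r(u(P),\theta)^T\big(u(P')-u(P),\,\theta'-\theta\big)
+\nabla f(P)^T(P'-P)\le0 .
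\end{equation}
Indeed, along the segment from $P$ to $P'$ the map $u$ lies above its chord, and
$r$ increases in $v$. Replace $u$ by the chord and differentiate at the starting
point.

\section{Distributed Resource Allocation}\label{sec:alg}

\subsection{The Algorithm}

Let $V$ be the diagonal matrix of the proximal weights $c_m,c_{mj}>0$ of
\cite{Sun12}, with smallest entry $c_{\min}$. Let $A$ be the diagonal matrix of
the dual step-sizes $\alpha_l>0$. For a power vector $P$ and a dual vector $\nu$,
put
\[
\|P\|^2=P^TVP,\qquad \|\nu\|^2=\nu^TA^{-1}\nu,\qquad
\|(P,\nu)\|^2=\|P\|^2+\|\nu\|^2,
\]
and define the Lagrangian $\cL_\theta(P,\nu)=R(P,\theta)+\nu^T(b-EP)$.

\textbf{Algorithm} $\mathcal{A}$ \cite{Sun12}: Start from $Q(0)\ge0$,
$\nu(0)\ge0$, and $\theta(0)\in\cW$. In iteration $k\ge0$, with
$\theta=\theta(k)$:
\begin{enumerate}
\item Compute
\begin{align*}
x(k)&=\arg\max_{P\ge0}\ \cL_\theta(P,\nu(k))-\tfrac12\|P-Q(k)\|^2,\\
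\nu(k+1)&=\big[\nu(k)+A(Ex(k)-b)\big]^+ .
\end{align*}
\item Compute
\[
Q(k+1)=\arg\max_{P\ge0}\ \cL_\theta(P,\nu(k+1))-\tfrac12\|P-Q(k)\|^2 .
\]
\item If $K$ divides $k+1$, let $\theta(k+1)$ be a maximizer of $R(Q(k+1),\cdot)$
over $\cW$. Otherwise keep $\theta(k+1)=\theta(k)$.
\end{enumerate}

We write $z(k)=(Q(k),\nu(k))$ and $y(k)=(x(k),\nu(k+1))$. Within a single
iteration we abbreviate $z(k)$, $y(k)$, and $z(k+1)$ to $z=(Q,\nu)$,
$y=(x,\nu^+)$, and $z^+=(Q^+,\nu^+)$.

\subsection{Convergence Analysis of Algorithm $\mathcal{A}$}

\begin{deff}
A point $(\bar P,\bar\nu)\ge0$ is \emph{stationary} for $\theta$ if
$\cL_\theta(P,\bar\nu)\le\cL_\theta(\bar P,\bar\nu)\le\cL_\theta(\bar P,\nu)$ for
all $(P,\nu)\ge0$. The set of these points is $Z_\theta$, and $d_\theta(z)$ is
the distance from $z$ to $Z_\theta$ in the norm $\|\cdot\|$.
\end{deff}

This is the saddle point form of \cite[Definition 1]{Sun12}. By Lagrange duality,
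the closed set $Z_\theta$ is nonempty, and each such $\bar P$ maximizes
$R(\cdot,\theta)$ over $\cP$.

\begin{thm}\label{thm:main}
Let the proximal weights be any positive numbers, and suppose that
\begin{equation}\label{eq:size}
\max_l\alpha_l<c_{\min}/S .
\end{equation}
There is a finite $K_0$, depending only on the data of $(\mathrm{P})$, $V$, and
$A$, such that the following holds for every $K\ge K_0$, every initial point, and
every choice of maximizers in Step 3).
\begin{enumerate}
\item[(a)] The powers $x(k)$ and $Q(k)$ converge geometrically to a common limit
$Q^*$, and $\nu(k)$ converges geometrically to a limit $\nu^*$.
\item[(b)] For every limit point $\theta^*$ of $\theta(k)$, the pair
$(Q^*,\theta^*)$ is an optimal solution of $(\mathrm{P})$, and
$(Q^*,\nu^*)\in Z_{\theta^*}$.
\item[(c)] The shares of a control node converge if one of its links has positive
rate at $Q^*$. At any other control node, all feasible shares are optimal
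together with $Q^*$.
\end{enumerate}
\end{thm}

Theorem 1 of \cite{Sun12} assumes small proximal weights and
$\max_l\alpha_l\le c_{\min}/(2S)$, so its hypotheses imply \eqref{eq:size}. The
exception in (c) concerns shares that have no effect on the optimal throughput.
It cannot be removed; see Section~\ref{sec:disc}.

From now on we assume \eqref{eq:size} and put
$\rho=1-S\max_l\alpha_l/c_{\min}\in(0,1)$. The first lemma takes the place of
\cite[Lemma 3]{Sun12} and \cite[Proposition 4]{Lin06}.

\begin{lem}\label{lem:step}
(a) In an iteration with shares $\theta$, every $\bar z\in Z_\theta$ satisfies
\[
\|z^+-\bar z\|^2+\rho\|y-z\|^2\le\|z-\bar z\|^2 .
\]
(b) There is a bounded set $\cB$, independent of $K$ and of the initial point,
that contains $Z_\theta$ for all $\theta\in\cW$, and contains $z(k)$ and $y(k)$
for all large $k$.
\end{lem}

The second lemma says that the power updates contract at a rate independent of
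the shares.

\begin{lem}\label{lem:contract}
There is a constant $q\in(0,1)$ such that $d_\theta(z^+)\le q\,d_\theta(z)$ in
every iteration with shares $\theta\in\cW$ and $y\in\cB$.
\end{lem}

The third lemma describes a channel update in terms of the gap
\[
\delta(\theta)=R^*-\max_{P\in\cP}R(P,\theta)\ \ge\ 0 .
\]

\begin{lem}\label{lem:channel}
There are constants $a,C_1,C_2>0$ such that, if $z=(Q,\nu)\in\cB$,
$\theta\in\cW$, and $\theta'$ maximizes $R(Q,\cdot)$ over $\cW$, then
\begin{align}
\delta(\theta')+2a\,d_{\theta'}(z)^2&\le\delta(\theta)+C_1\,d_\theta(z)^2,
\label{eq:gain}\\
\delta(\theta')&\le C_2\,d_{\theta'}(z)^2 .\label{eq:gap}
\end{align}
\end{lem}

The lemmas are proved in Appendices \ref{app:step}, \ref{app:contract}, and
\ref{app:channel}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Choose $K_0\ge1$ with $C_1q^{2K_0}\le a$, and let $K\ge K_0$. Put
\[
z_n=z(nK),\quad \theta_n=\theta(nK),\quad d_n=d_{\theta_n}(z_n),\quad
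\Phi_n=\delta(\theta_n)+a\,d_n^2 .
\]
For large $n$ the iterates lie in $\cB$, and Lemma~\ref{lem:contract} gives
$d_{\theta_n}(z_{n+1})\le q^Kd_n$. Lemma~\ref{lem:channel}, applied to $z_{n+1}$,
$\theta_n$, and $\theta_{n+1}$, then gives
\[
\Phi_{n+1}+a\,d_{n+1}^2\le\Phi_n,\qquad \Phi_{n+1}\le(C_2+a)\,d_{n+1}^2 .
\]
Hence $\big(1+\frac{a}{C_2+a}\big)\Phi_{n+1}\le\Phi_n$. So $d_n$ and
$\delta(\theta_n)$ tend to zero geometrically.

Let $\bar z_n=(\bar P_n,\bar\nu_n)$ be a point of $Z_{\theta_n}$ nearest to
$z_n$. By Lemma~\ref{lem:step}(a), for $nK\le k<(n+1)K$,
\[
\|z(k+1)-\bar z_n\|\le d_n,\qquad \|y(k)-z(k)\|\le d_n/\sqrt\rho .
\]
In particular, $\|z_{n+1}-z_n\|\le2d_n$. Therefore $z_n$, $\bar z_n$, $z(k)$, and
$y(k)$ converge geometrically to one point $(Q^*,\nu^*)$. This proves (a).

Let $\theta_n\to\theta^*$ along a subsequence. Passing to the limit in
$\bar z_n\in Z_{\theta_n}$ and in $R(\bar P_n,\theta_n)=R^*-\delta(\theta_n)$
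proves (b).

By (b), every limit point of $\theta(k)$ maximizes $R(Q^*,\cdot)$ over $\cW$, a
problem that separates over the control nodes. The rate of link $i$ is strictly
increasing and strictly concave in $\theta_i$ if $u_i(Q^*)>0$, and is zero
otherwise. At a node with a link of the first kind, a maximizer gives
$\theta_{\min}$ to the links of the second kind, and its other shares are unique
by strict concavity. So the shares of this node have only one limit point. At any
other node, $R(Q^*,\cdot)$ does not depend on the shares. This proves (c).
\end{IEEEproof}

\section{Discussions}\label{sec:disc}

The exception in Theorem~\ref{thm:main}(c) comes from ties in Step 3). Let one
source serve two DT links under different control nodes, with
$\beta_2>\theta_{\min}$. Fix a positive gain for the first link. This bounds the
dual variable $\nu^*$ of the source away from zero, so we can choose the second
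gain $g>0$ with $g/\ln2<\nu^*$. By Step 2), the second power is then exactly zero
for all large $k$, and Step 3) may alternate forever between
$\theta_2=\theta_{\min}$ and $\theta_2=\beta_2$. Both choices are optimal.

The idealized case $K=\infty$ is covered too. For fixed $\theta$,
Lemma~\ref{lem:step}(a) gives $\|z^+-z\|\le2d_\theta(z)$, so by
Lemma~\ref{lem:contract} the iterates converge to a point of $Z_\theta$. The proof
of Theorem~\ref{thm:main} then applies to these limits, with $0$ in place of
$q^K$.

The threshold $K_0$ depends on Hoffman constants, which we have not estimated. We
make no claim for $K<K_0$, and in particular none for the value $K=2$ used in the
simulations of \cite{Sun12}.

\section{Conclusion}\label{sec:concl}

We have proved the convergence theorem for Algorithm $\mathcal{A}$ from one
proximal inequality and two applications of Hoffman's bound. The minimum in the
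DF rate enters only through its concavity and piecewise linearity. The proof
needs no smallness of the proximal weights, allows the step-sizes
\eqref{eq:size}, and gives geometric convergence of the powers for every
sufficiently large finite period.

\appendix

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

If $f$ is concave and $\hat w$ maximizes $f(w)-\frac12\|w-w_0\|^2$ over $w\ge0$,
then strong concavity gives
\[
2[f(w)-f(\hat w)]\le\|w-w_0\|^2-\|w-\hat w\|^2-\|\hat w-w_0\|^2
\qquad\text{for all } w\ge0 .
\]
This applies to $x$ and $Q^+$, and also to $\nu^+$, with
$f=-\cL_\theta(x,\cdot)$ and $w_0=\nu$. Thus, for any $\zeta=(P,\lambda)\ge0$,
\begin{align*}
2[\cL_\theta(Q^+,\nu)-\cL_\theta(x,\nu)]
&\le\|Q^+-Q\|^2-\|Q^+-x\|^2-\|x-Q\|^2,\\
2[\cL_\theta(x,\nu^+)-\cL_\theta(x,\lambda)]
&\le\|\lambda-\nu\|^2-\|\lambda-\nu^+\|^2-\|\nu^+-\nu\|^2,\\
2[\cL_\theta(P,\nu^+)-\cL_\theta(Q^+,\nu^+)]
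&\le\|P-Q\|^2-\|P-Q^+\|^2-\|Q^+-Q\|^2 .
\end{align*}
The left sides add up to
$2[\cL_\theta(P,\nu^+)-\cL_\theta(x,\lambda)]+2(\nu^+-\nu)^TE(Q^+-x)$. The row and
column sums of $E$ give $|Ew|^2\le S|w|^2$, and hence
\[
2\,|(\nu^+-\nu)^TE(Q^+-x)|\le(1-\rho)\|\nu^+-\nu\|^2+\|Q^+-x\|^2 .
\]
Adding the three inequalities therefore yields
\begin{equation}\label{eq:key}
2[\cL_\theta(P,\nu^+)-\cL_\theta(x,\lambda)]+\rho\|y-z\|^2
\le\|z-\zeta\|^2-\|z^+-\zeta\|^2 .
\end{equation}
For $\zeta\in Z_\theta$ the bracket is nonnegative, which proves (a).

Since $\log_2(1+s)\le s/\ln2$, there is a $\Lambda>0$ with
$R(P,\theta)\le\Lambda\one^TP$ for all $P\ge0$ and $\theta\in\cW$. Take
$\zeta=(0,(\Lambda+1)\one)$ in \eqref{eq:key}, and put $D=2(\Lambda+1)\one^Tb$.
As $\one^TEx=\one^Tx$, we obtain
\[
\|z^+-\zeta\|^2+\Gamma\le\|z-\zeta\|^2+D,\qquad
\Gamma=2b^T\nu^++2\cdot\one^Tx+\rho\|y-z\|^2\ge0 .
\]
Because $b>0$, a bound on $\Gamma$ bounds both $y$ and $z$. So there is a $D'$,
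independent of $\theta$, such that $\Gamma\ge D+1$ whenever
$\|z-\zeta\|^2\ge D'$. In that case $\|z-\zeta\|^2$ drops by at least $1$, and
otherwise it rises by at most $D$. Hence it eventually stays below $D+D'$, and
from then on $\Gamma\le2D+D'$ bounds $y$ as well. By (a), a point $z\in Z_\theta$
has $z^+=z$, so it satisfies $\|z-\zeta\|^2<D'$. This proves (b).
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:contract}}\label{app:contract}

We use \emph{Hoffman's bound} \cite{Hoffman52}: for every matrix $M$ there is a
constant $H$ such that, for every $h$ for which the system $Mw\le h$ has a
solution, each point $w'$ lies within distance $H\,|(Mw'-h)^+|$ of a solution.
The constant does not depend on $h$.

For $\eta\ge0$, call $z=(P,\nu)\ge0$ \emph{$\eta$-stationary} for $\theta$ if,
with $\gamma=\nabla_v r(u(P),\theta)$,
\begin{equation}\label{eq:eta}
\gamma^T[u(P')-u(P)]-\nu^TE(P'-P)+(\nu-\nu')^T(b-EP)\le\eta\|z'-z\|
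\end{equation}
for all $z'=(P',\nu')\ge0$. By \eqref{eq:foc}, the points of $Z_\theta$ are
$0$-stationary. We claim that
\begin{equation}\label{eq:eb}
d_\theta(z)\le C\eta\qquad
\text{if $z\in\cB$ is $\eta$-stationary for $\theta\in\cW$.}
\end{equation}

Let $\bar z=(\bar P,\bar\nu)\in Z_\theta$ be nearest to $z$. Put $d=d_\theta(z)$,
$v=u(P)$, $\bar v=u(\bar P)$, and $\bar\gamma=\nabla_v r(\bar v,\theta)$. Add
\eqref{eq:eta} for $z$, tested at $\bar z$, to \eqref{eq:eta} for $\bar z$, tested
at $z$. The terms in $E$ and $b$ cancel, leaving
$(\gamma-\bar\gamma)^T(\bar v-v)\le\eta d$. By \eqref{eq:curv},
\begin{equation}\label{eq:v}
|v-\bar v|^2\le C\eta d .
\end{equation}

Fix a finite set $\cG$ of generators for the cones on which $u$ is linear.
Consider the following system in $(P',\nu')\ge0$:
\begin{equation}\label{eq:sys}
u(P')\ge\bar v,\qquad EP'\le b,\qquad b^T\nu'\le\bar\gamma^T\bar v,\qquad
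\nu'^TEp\ge\bar\gamma^Tu(p)\quad(p\in\cG).
\end{equation}
Since each $u_i$ is a minimum of linear forms, this is a system of linear
inequalities. Only its right-hand side depends on $\theta$ and $\bar z$. Its
last condition extends from $\cG$ to all $p\ge0$. Hence every solution lies in
$Z_\theta$, because for all $(p,\lambda)\ge0$,
\[
\cL_\theta(p,\nu')\le r(\bar v,\theta)+\bar\gamma^T[u(p)-\bar v]+\nu'^T(b-Ep)
\le r(\bar v,\theta)\le\cL_\theta(P',\lambda).
\]

Now test \eqref{eq:eta} at $(P,\nu+e_l)$ for each unit vector $e_l$, at $0$, and
at $(P+p,\nu)$ for each $p\in\cG$. Using superadditivity of $u$ in the last test,
we get
\[
EP\le b+C\eta\one,\qquad b^T\nu\le\gamma^Tv+C\eta,\qquad
\nu^TEp\ge\gamma^Tu(p)-C\eta .
\]
The same tests with $\eta=0$ show that $\bar z$ solves \eqref{eq:sys}. Since
$|\gamma-\bar\gamma|\le C|v-\bar v|$, the point $z$ violates \eqref{eq:sys} by at
most $C(\eta+|v-\bar v|)$. Hoffman's bound and \eqref{eq:v} give
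$d\le C(\eta+\sqrt{\eta d})$, which implies \eqref{eq:eb}.

Finally, consider one iteration, and let $\gamma=\nabla_v r(u(x),\theta)$. The
first-order conditions for $x$ and $\nu^+$ are
\begin{align*}
\gamma^T[u(P')-u(x)]-\nu^TE(P'-x)&\le(x-Q)^TV(P'-x),\\
(\nu^+-\nu')^T(b-Ex)&\le(\nu^+-\nu)^TA^{-1}(\nu'-\nu^+),
\end{align*}
for all $(P',\nu')\ge0$. Replacing $\nu$ by $\nu^+$ in the first line costs at most
$C\|\nu^+-\nu\|\,\|P'-x\|$. So $y$ is $C\|y-z\|$-stationary, and \eqref{eq:eb}
gives $d_\theta(z)\le\|y-z\|+d_\theta(y)\le C\|y-z\|$ with $C\ge1$. Applying
Lemma~\ref{lem:step}(a) at the point of $Z_\theta$ nearest to $z$, we conclude that
$d_\theta(z^+)^2\le(1-\rho/C^2)\,d_\theta(z)^2$.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:channel}}\label{app:channel}

Put $v=u(Q)$, $e=d_\theta(z)$, and $d=d_{\theta'}(z)$. The choice of $\theta'$
gives
\begin{equation}\label{eq:theta}
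\nabla_\theta r(v,\theta')^T(\vartheta-\theta')\le0
\qquad\text{for all }\vartheta\in\cW .
\end{equation}

\emph{Proof of \eqref{eq:gain}.} Let $h=r(\cdot,\theta')-r(\cdot,\theta)$ and
$\xi=|\nabla h(v)|$, so that $\xi\le C|v/\theta'-v/\theta|$. By \eqref{eq:theta}
and \eqref{eq:curv} with $p=(v,\theta')$ and $p'=(v,\theta)$, we have
$h(v)\ge\xi^2/C$. Let $\bar z=(\bar P,\bar\nu)\in Z_\theta$ be nearest to $z$, and
put $\bar v=u(\bar P)$. Then $|\bar v-v|\le Ce$. Since $\nabla h$ is Lipschitz,
\[
\delta(\theta)-\delta(\theta')\ \ge\ h(\bar v)\ \ge\ \xi^2/C-C\xi e-Ce^2
\ \ge\ \xi^2/(2C)-C'e^2
\]
for a constant $C'$. On the other hand, changing $\theta$ to $\theta'$ in
\eqref{eq:eta} for $\bar z$ only adds $\nabla h(\bar v)$ to $\gamma$. As $u$ is
Lipschitz and $|\nabla h(\bar v)|\le\xi+Ce$, the point $\bar z$ is
$C(\xi+e)$-stationary for $\theta'$. By \eqref{eq:eb},
\[
d\le e+d_{\theta'}(\bar z)\le C(\xi+e),\qquad\text{so}\qquad
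\xi^2\ge d^2/(2C^2)-e^2 .
\]
The last two displays give \eqref{eq:gain}.

\emph{Proof of \eqref{eq:gap}.} Now let $(\bar P,\bar\nu)\in Z_{\theta'}$ be
nearest to $z$, and put $\bar v=u(\bar P)$, $\bar s=\bar v/\theta'$, and
$\delta=\delta(\theta')$. Fix once and for all an optimal solution
$(P^\circ,\theta^\circ)$ of $(\mathrm{P})$, and let
$s^\circ=u(P^\circ)/\theta^\circ$. Conditions \eqref{eq:foc} and \eqref{eq:curv} at
this optimum give $|\bar s-s^\circ|^2\le C\delta$. The fixed linear system
\[
P\in\cP,\qquad \vartheta\in\cW,\qquad
u_i(P)\ge s_i^\circ\vartheta_i\ \ \text{for all } i,\qquad
\sum_i\phi_i(s_i^\circ)\,\vartheta_i\ge R^*
\]
is solved by $(P^\circ,\theta^\circ)$, and all its solutions are optimal for
$(\mathrm{P})$. The point $(\bar P,\theta')$ violates it by at most
$\delta+C|\bar s-s^\circ|\le C\sqrt\delta$, where we used $\delta\le R^*$. By
Hoffman's bound, there is an optimal solution $(\hat P,\hat\theta)$ with
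$|\hat\theta-\theta'|\le C\sqrt\delta$. Concavity of $r$ gives
\[
\delta\le\nabla_v r(\bar v,\theta')^T[u(\hat P)-\bar v]
+\nabla_\theta r(\bar v,\theta')^T(\hat\theta-\theta').
\]
The first term is nonpositive by \eqref{eq:foc}, because $\bar P$ maximizes
$R(\cdot,\theta')$ over $\cP$. By \eqref{eq:theta}, the second term is at most
$C|\bar v-v|\,|\hat\theta-\theta'|\le Cd\sqrt\delta$. Hence
$\delta\le Cd\sqrt\delta$, which proves \eqref{eq:gap}.
\hfill$\blacksquare$

\end{document}
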